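\documentclass{article}
\usepackage[numbers,compress]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{assumption}{A\!\!}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QED}{\hfill\textbf{Q.E.D.}\medskip}

\title{Multi-Agent Reinforcement Learning with Horizon-Free Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that learn together can divide the cost of sampling, at the price of communication. For existing sample-optimal methods with short messages, this price is proportional to the effective horizon $H=1/(1-\gamma)$, and this is known to be unavoidable for federated Q-learning with intermittent averaging. We show that the learning problem itself has no such barrier. Consider $N$ agents with private rewards who seek an $\eps$-optimal joint policy in a tabular or anchored linear MDP with $d$ parameters. Given a server, for every $N$ and every $\eps\le1$, our method stops after at most six iterations. Each agent communicates $\tO(d)$ bits and draws $\tO(dH^3/(N\eps^2)+d)$ samples. A corresponding result holds on every connected network. The key fact is that a model built from $\tO(H)$ samples per parameter preconditions the nonlinear Bellman optimality equation, so that the error contracts at a rate independent of the horizon. The same fact gives a protocol with $\tO(d+d\sqrt{H/N})$ bits per agent for arbitrarily heterogeneous data. It also solves a tabular MDP with $Z$ nonzero transition probabilities in time $\tO(Z+dH^{1+c})$, for every fixed $c>0$.
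\end{abstract}

\section{Introduction}
In collaborative multi-agent reinforcement learning (MARL), each agent holds a private reward function, and the team wants a joint policy that maximizes the average reward. Wai, Yang, Wang and Hong \cite{wai} treated one step of this task. They proved that networked agents who share a trajectory can evaluate a fixed policy at a geometric rate while exchanging only vectors of the size of the parameter. Their rate depends on the conditioning of the Bellman equation, which can deteriorate as the horizon $H=1/(1-\gamma)$ grows. We take up the larger question behind their work. How much must the agents communicate in order to learn an \emph{optimal} policy as accurately as if they had pooled their rewards and their experience?

One answer is to ship all samples, or all empirical transition matrices, to one place. The messages are then far longer than the parameter being learned. Short messages have been studied extensively in federated Q-learning. The sharpest result, due to Salgia and Chi \cite{salgia}, attains the optimal sample complexity with $\tO(H)$ rounds and $\tO(dH)$ bits per agent, where $d$ is the number of state-action pairs. They also prove that algorithms which alternate local Q-learning steps with averaging need this much communication, up to logarithms, to gain any speedup from collaboration.

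We remove the factor $H$ from both the rounds and the bits. In each iteration of our method, the network averages one Bellman backup over all agents and their samples. One agent then solves a small sampled MDP whose rewards are corrected to agree with that backup. The averaged backup determines the final accuracy, and the sampled MDP carries its information across the whole horizon at no communication cost. The difficulty is that the sampled MDP may be at total variation distance close to one from the true one, and an optimizing policy will seek out its errors. We handle this with a Lyapunov function that charges Bellman residuals to the suboptimality of the actions at which they occur.

\textbf{Related Work}~~Networked MARL with private rewards is analyzed asymptotically in \cite{zhang}. Finite-time results for policy evaluation include \cite{wai,doan} and, on directed graphs, \cite{yang26}. These works allow general linear features. We need the more restrictive anchored features of \cite{yangwang}, which include the tabular case, but we solve the control problem. Linear speedup for federated Q-learning is established in \cite{khod,woo,salgia}, and agents with different environments are considered in \cite{jinhet}. Our method lies outside the class of algorithms covered by the lower bound of \cite{salgia}, so the two results are consistent.

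For one agent with a generative model, the optimal sample complexity is $dH^3/\eps^2$ up to logarithms \cite{azar,sidford,agarwal,li,zurek}; see \cite{yangwang,wyf} for anchored features. Two of our tools come from this literature. Lemma~\ref{lem:var} extends the total variance bound of \cite{azar} from value functions to their errors, and Lemma~\ref{lem:loo} adapts the leave-one-out argument of \cite{agarwal}. Among tabular solvers whose running time is always nearly linear in the input size $Z$, the best bound we know is $\tO(Z+dH^2)$ \cite{jin24}. Trade-offs between exact backups and samples are studied in \cite{jin25}.

The iteration we use is operator splitting value iteration, introduced in \cite{osvi}. Its analysis there asks for a model whose error is small compared with $1-\gamma$, for example in total variation. Preconditioning with local data is familiar from distributed convex optimization \cite{dane}. What is new here is that $\tO(H)$ samples per parameter suffice for the nonlinear Bellman equation. A sup-norm argument of the kind used in \cite{sidford,jin24} would need order $H^2$.

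\textbf{Contribution}~~We prove three results. (i) The proposed method converges geometrically at a horizon-free rate (Theorem~\ref{thm:main}). This gives optimal sample complexity, linear speedup and $\tO(d)$ bits per link, and with a server it needs a constant number of rounds (Corollary~\ref{cor:main}). (ii) For arbitrarily heterogeneous data, $\tO(1+\sqrt{H/N})$ rounds and $\tO(d+d\sqrt{H/N})$ bits per agent suffice (Theorem~\ref{thm:het}). (iii) MDPs, including the local ones in our method, can be solved in time almost linear in the horizon (Theorem~\ref{thm:time}).

\textbf{Organization}~~The model is set up in \S\ref{sec:pf}. The method and its guarantees are in \S\ref{sec:alg}, and \S\ref{sec:opt} compares them with lower bounds. The appendices prove the three theorems.

\textbf{Notation}~~Throughout, $\|\cdot\|$ is the sup norm, and absolute values of vectors are taken entrywise. For a distribution $p$ and a function $f$, we write $pf$ for the expectation of $f$ under $p$. The symbol $\tO$ hides polylogarithmic factors in $d,N,H,|\cS|,1/\eps$ and $1/\delta$.

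\section{Problem Formulation}\label{sec:pf}
We describe the team's MDP and write its solution as a fixed point in $\RR^d$.

\textbf{Multi-agent MDP}~~There are $N$ agents, a finite state space $\cS$, a finite space $\cA$ of joint actions, and a discount factor $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. A known feature map assigns a probability vector $\phi(s,a)\in\RR^d$ to each state-action pair. Agent $i$ has a private vector $\rho_i\in[0,1]^d$ and can sample from distributions $P^i_1,\dots,P^i_d$ on $\cS$. Its reward is $\phi(s,a)^\top\rho_i$. The team's reward and transition law are
\[
r(s,a)=\phi(s,a)^\top\rho,\qquad P_{s,a}=\sum_{k=1}^d\phi_k(s,a)P_k,\qquad\text{where}\quad \rho=\frac1N\sum_{i=1}^N\rho_i,\quad P_k=\frac1N\sum_{i=1}^NP^i_k .
\]
Every tabular MDP has this form, with indicator features and $d=|\cS||\cA|$, and the sampling access is then the usual generative model. More generally, $P^i_k$ is the transition law at an \emph{anchor}, that is, a pair whose feature is the $k$-th unit vector. In that case $d$ can be much smaller than $|\cS||\cA|$.

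\textbf{Policy Optimization}~~For a stationary policy $\pi$ and a function $b$ on $\cS\times\cA$, let
\[
\textstyle \cG^\pi b(s)=\EE^\pi\big[\sum_{j\ge0}\gamma^jb(s_j,a_j)\mid s_0=s\big].
\]
The value of $\pi$ is $V^\pi=\cG^\pi r$. Let $V^\star,Q^\star$ be the optimal value functions and $\pi^\star$ an optimal policy. We call $\pi$ \emph{$\eps$-optimal} if $\|V^\star-V^\pi\|\le\eps$. The \emph{gap} $g(s,a)=V^\star(s)-Q^\star(s,a)$ is nonnegative, and telescoping gives $\cG^\pi g=V^\star-V^\pi$.

For $\theta\in\RR^d$, put $Q_\theta=\phi^\top\theta$ and $V_\theta(s)=\max_aQ_\theta(s,a)$. Let $\pi_\theta$ be the greedy policy under a common tie-breaking rule. Writing $Pf=(P_kf)_{k\le d}$, the Bellman backup is
\begin{equation}\label{eq:F}
F(\theta)=\rho+\gamma PV_\theta=\frac1N\sum_{i=1}^N\big(\rho_i+\gamma P^iV_\theta\big).
\end{equation}
Since $\|V_\theta-V_{\theta'}\|\le\|\theta-\theta'\|$, the map $F$ is a $\gamma$-contraction. Its fixed point $\theta^\star\in[0,H]^d$ satisfies $Q_{\theta^\star}=Q^\star$. The goal is for all agents to hold the same $\theta$, with $\|\theta-\theta^\star\|\le\eps$ and $\pi_\theta$ being $\eps$-optimal. Evaluating a given policy is the special case of one action per state, obtained by averaging the features over that policy.

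\textbf{Communication}~~The agents are the vertices of a connected undirected graph of diameter $D$. In one round, each agent may send a message to each neighbor. We also consider the \emph{server model} of federated learning, in which all agents are joined to one extra node that has no data.

\section{Distributed Preconditioned Value Iteration Method}\label{sec:alg}

\textbf{Distributed Value Iteration}~~By \eqref{eq:F}, one averaging step over the network computes one backup. The recursion $\theta^{t+1}=F(\theta^t)$ is therefore easy to distribute, but it needs order $H$ averaging steps to halve the error.

\textbf{Proposed Method}~~For any $\theta^t$, the equation $\theta=F(\theta)$ can be rewritten as $\theta=F(\theta^t)+\gamma P(V_\theta-V_{\theta^t})$. We estimate the first term accurately, using all the agents. In the second term, which vanishes as the iterates converge, we replace $P$ by a crude empirical model. One node, called the \emph{solver}, then solves the resulting equation. Any agent can take this role. Algorithm~\ref{algo} gives the resulting distributed preconditioned value iteration ({\sf DistPVI}) method.

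\begin{algorithm}[t]
\caption{{\sf DistPVI} Method}\label{algo}
\begin{algorithmic}
\STATE \textbf{Input}: iteration count $K$, sample sizes $n,m$, precision $\eta$. Set $\theta^0=0$.
\FOR{$t=0,\dots,K-1$}
\STATE Each agent $i$ computes $y_i^t=\rho_i+\gamma\bar P^iV_{\theta^t}$, rounded to $\eta\ZZ^d$. Here $\bar P^i_k$ is the empirical law of $n$ fresh draws from $P^i_k$. If the agents know their kernels, they may all use $\bar P^i=P^i$.
\STATE The network delivers $y^t=N^{-1}\sum_iy_i^t$ to the solver.
\STATE For each $k$, the solver obtains a fresh list of at least $m$ states, with empirical law $\widehat P_k$.
\STATE The solver broadcasts a point $\theta^{t+1}\in\eta\ZZ^d$ within distance $\eta$ of the unique solution $\widehat\theta$ of
\begin{equation}\label{eq:local}
\widehat\theta=y^t+\gamma\widehat P\,(V_{\widehat\theta}-V_{\theta^t}).
\end{equation}
\ENDFOR
\STATE \textbf{Output}: $\theta^K$ and $\pi_{\theta^K}$.
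\end{algorithmic}
\end{algorithm}

The sampling error in \eqref{eq:local} is governed by how much $V_\theta-V^\star$ fluctuates in one transition. The sup norm does not reflect this, so we measure progress differently. For a function $b$ on $\cS\times\cA$ and $c,w\ge0$, write $b\preceq(c,w)$ if there is a function $W:\cS\to[0,w]$ with
\begin{equation}\label{eq:prec}
b(s,a)\le c\,g(s,a)+W(s)-\gamma P_{s,a}W\qquad\text{for all }(s,a).
\end{equation}
These relations can be added and multiplied by nonnegative numbers. They persist when $b$ decreases or $c,w$ increase. A constant $\kappa\ge0$ satisfies $\kappa\preceq(0,H\kappa)$, by taking $W\equiv H\kappa$. Our Lyapunov function is
\begin{equation}\label{eq:lyap}
\cE(\theta)=\min\big\{u\ge0:\ \phi^\top|\theta-F(\theta)|\preceq(\tfrac12,u)\big\}.
\end{equation}
The set in \eqref{eq:lyap} is nonempty by the remark on constants, and the minimum is attained by compactness. Note that $\cE(0)\le H$. The next lemma shows that $\cE$ controls both the value and the greedy policy, with no loss of a factor $H$.

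\begin{Lemma}\label{lem:policy}
For every $\theta$, we have $\|V_\theta-V^\star\|\le\cE(\theta)$, and $\pi_\theta$ is $4\cE(\theta)$-optimal.
\end{Lemma}

\textbf{Proof.} Let $u=\cE(\theta)$ and $\zeta=\phi^\top(\theta-F(\theta))$. Summing \eqref{eq:prec} along a trajectory gives $\cG^\pi|\zeta|\le\frac12(V^\star-V^\pi)+u$ for every $\pi$. Since $Q_\theta(s,a)=r(s,a)+\zeta(s,a)+\gamma P_{s,a}V_\theta$, the function $V_\theta$ is the optimal value for the reward $r+\zeta$, and $\pi=\pi_\theta$ attains it. Hence
\[
V^\star-u\le V^\star+\cG^{\pi^\star}\zeta\le V_\theta=V^\pi+\cG^\pi\zeta\le V^\star-\tfrac12(V^\star-V^\pi)+u .
\]
Both claims follow from this chain and $V^\pi\le V^\star$. \QED

\textbf{Storage and Computation Complexities}~~An ordinary agent keeps $\cO(d)$ numbers and evaluates $V_\theta$ once per sample. An evaluation is a maximization over joint actions. In the tabular case, all values of $V_\theta$ are found in $\cO(d)$ time. The solver also stores its lists. Equation \eqref{eq:local} is an MDP of the form \eqref{eq:F}, so by Theorem~\ref{thm:time} below it can be solved with $\tO(dm+dH^{1+c})$ evaluations when the lists have length $m$, for any fixed $c>0$.

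\textbf{Communication Overhead}~~The vectors $y_i^t$ are summed along a breadth-first tree rooted at the solver, and $\theta^{t+1}$ returns along the same tree. An iteration takes at most $2D$ rounds and sends two vectors over each tree edge. On the success event of Theorem~\ref{thm:main}, each vector has $\cO(d\log(NH/\eta))$ bits.

\subsection{Convergence Analysis}
Our only requirement on the solver's lists is that they are independent and unbiased.

\begin{assumption}\label{ass:list}
All draws are independent. For each $k$, the laws of the entries of the solver's $k$-th list average to $P_k$.
\end{assumption}

This holds if every agent contributes equally many entries, or if each entry comes from a uniformly random agent. Under the following condition, which is also the setting of \cite{salgia}, the solver can draw the lists on its own.

\begin{assumption}\label{ass:common}
The agents sample from a common environment: $P^i=P$ for all $i$.
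\end{assumption}

\begin{Theorem}\label{thm:main}
Suppose that A\ref{ass:list} holds. Let $\eps\in(0,H]$, $\delta\in(0,1)$ and $q\in[\eps/(8H),1/4]$. Set
\[
K=\Big\lceil\frac{\log(8H/\eps)}{\log(1/q)}\Big\rceil,\quad \eta=\frac{\eps}{192H},\quad L=\log\frac{28dKH^2}{\eta\delta},\quad n=\Big\lceil\frac{2HL}{N\eta^2}\Big\rceil,\quad m=\Big\lceil\frac{288HL}{q^2}\Big\rceil .
\]
With probability at least $1-\delta$,
\[
\cE(\theta^t)\le q^tH+\eps/12\qquad\text{for all }t\le K,
\]
the output satisfies $\|\theta^K-\theta^\star\|\le\eps$, and $\pi_{\theta^K}$ is $\eps$-optimal.
\end{Theorem}

Thus lists of length $\tO(H)$ give a constant contraction factor, and longer lists give a smaller one. Spending the solver's share of the samples on its lists yields our main conclusion.

\begin{Corollary}\label{cor:main}
Under A\ref{ass:common}, the guarantees of Theorem~\ref{thm:main} on the output are attained with the following resources.

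\emph{(a) Any network, $\eps\le H$.} The method takes $\cO(DK)$ rounds with $K=\cO(\log(2H/\eps))$, and each edge carries $\tO(d)$ bits in total. Each agent draws $\tO(dH^3/(N\eps^2)+d)$ samples, and the solver draws $\tO(dH)$ more. No sample is transmitted. If $N\le(H/\eps)^{2-c}$ for some $c>0$, then $K\le3+2/c$.

\emph{(b) Server model, $\eps\le1$.} For every $N$, the method takes at most six iterations. Each agent communicates $\tO(d)$ bits and draws $\tO(dH^3/(N\eps^2)+d)$ samples.
\end{Corollary}

\textbf{Proof.} In both parts $n=\cO(H^3L/(N\eps^2)+1)$ and $\log8/\log(1/q)\le3/2$.

For (a), take $q=\min\{1/4,\sqrt N\eps/H\}$ and let the solver draw its own lists. Then $m=\cO(HL+H^3L/(N\eps^2))$. If $N\le(H/\eps)^{2-c}$, then $\log(H/\eps)\le(2/c)\log(1/q)$, which bounds $K$.

For (b), take $q=\min\{1/4,(\eps^2/H)^{1/4}\}$. Then $\log(H/\eps)\le4\log(1/q)$, so $K\le6$, and $m=\cO(LH^{3/2}/\eps)$. If $N\le H^{3/2}/\eps$, then $m=\cO(LH^3/(N\eps^2))$, so one agent can act as the solver while the server relays. Otherwise the server is the solver, and each agent sends it $\lceil m/N\rceil=\cO(L)$ states per list. \QED

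\textbf{Proof Sketch}~~The proof of Theorem~\ref{thm:main} has three steps. First, the error $e=V_\theta-V^\star$ is a bounded supermartingale under every policy, up to gaps and Bellman residuals. Its variances therefore add up to order $\cE(\theta)^2$ over the horizon, plus a term proportional to the gaps. Bounding each variance separately would give $H\cE(\theta)^2$. Second, the residual of the next iterate consists of sampling errors, which we bound by the standard deviations of $V^\star$, the old error and the new error. The new error depends on each list only through one scalar, so a union bound handles this dependence. Third, in the notation \eqref{eq:prec}, these bounds combine into an inequality with $\cE(\theta^{t+1})$ on both sides. It rearranges to $\cE(\theta^{t+1})\le q\,\cE(\theta^t)+\eps/16$.

\textbf{Remark}~~Lists of length $\Omega(H)$ are necessary for such a contraction. Take one action and two states. The first state has reward one and moves with probability $1/(2m)$ to the second, which is absorbing and has reward zero. With probability at least $1/2$, a list of length $m$ misses this transition. With an exact backup, \eqref{eq:local} then multiplies the error at the first state by $-(H-1)/(2m)$.

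\textbf{Extension}~~Without A\ref{ass:common}, the lists must be sent to the solver. Shorter lists can be traded for more rounds. We state this for the batch setting, in which $P^i$ is known to agent $i$, for instance as the empirical kernel of its data.

\begin{Theorem}\label{thm:het}
Let $P^1,\dots,P^N$ be arbitrary, with $P^i$ known to agent $i$. For every $R\in[1,H]$, all agents can compute a common $\theta$ with $\|\theta-\theta^\star\|\le\eps$, with probability at least $1-\delta$. In the server model this takes $\tO(R)$ rounds and
\[
\tO\big(dR+dH/(NR)\big)
\]
bits per agent. On any network it takes $\tO(DR)$ rounds and $\tO(dR+dH/R)$ bits per edge.
\end{Theorem}

The choice $R=1$ gives polylogarithmically many rounds with a server, and $R=\max\{1,\sqrt{H/N}\}$ gives $\tO(d+d\sqrt{H/N})$ bits. The accuracy enters only through logarithms. Accuracy $\eps/(8H)$ implies $\cE(\theta)\le\eps/4$ and hence an $\eps$-optimal policy.

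This protocol also retains the optimal sample complexity when the agents learn from different unknown environments. Indeed, for $q=\eps/(8H)$, Theorem~\ref{thm:main} has $K=1$, and \eqref{eq:local} with $y^0=\rho$ is the pooled empirical MDP for $\tO(H^3/(N\eps^2)+1)$ samples per agent and index $k$. The proof covers any point within $\eta$ of its solution, and Theorem~\ref{thm:het} computes one.

Finally, applying the preconditioner recursively gives a fast centralized solver.

\begin{Theorem}\label{thm:time}
Fix an integer $\ell\ge1$. Suppose that $\rho$ and $P_1,\dots,P_d$ are given explicitly, with $Z$ nonzero probabilities in total. With probability at least $1-\delta$, a point within $\eps$ of $\theta^\star$ can be computed using $\tO(Z+dH^{1+1/\ell})$ arithmetic operations and evaluations of the form $V_\theta(s)$. In the tabular case this is the total running time. The powers of the logarithms depend on $\ell$.
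\end{Theorem}

\section{Optimality of the Bounds}\label{sec:opt}
In the tabular case, estimating $Q^\star$ to a small accuracy $\eps$ requires $\Omega(dH^3/\eps^2)$ samples even when all data are pooled \cite{azar}. The leading sample term in Corollary~\ref{cor:main} is therefore optimal up to logarithms.

For communication, take $d/2$ absorbing states with two actions each, and a hidden uniform string $x\in\{0,1\}^{d/2}$. Let $N\ge2$. Give agent $i$ reward zero, and give every other agent reward one for action $x_s$ in state $s$ and zero otherwise. A wrong action loses at least $H/2$. For $\eps<H/2$, the output of agent $i$ determines $x$, so by Fano's inequality it must receive $\Omega(d)$ bits of information. Now give the nonzero reward only to one agent, and choose $i$ at distance $D$ from it. For $\eps<H/N$, agent $i$ must still learn $x$, which takes $D$ rounds.

\textbf{Conclusion}~~Agents with private rewards and a common environment can learn an optimal joint policy with the sample efficiency of pooled data. Up to logarithms, this costs no more communication than announcing the answer. Two questions are left open. We do not know whether the term $d\sqrt{H/N}$ is necessary for heterogeneous data when $N\ll H$. Our analysis also uses that the features are probability vectors, so it does not cover the general features of \cite{wai}.

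\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}

\paragraph{Notation} For $f:\cS\to\RR$, let $\sigma_k(f)$ be the standard deviation of $f$ under $P_k$. Define $\omega(f)\in\RR^d$ by
\[
\omega_k(f)=\frac{\sigma_k(f)}{\sqrt H}+\frac{\|f\|}{H}.
\]
Each $\omega_k$ is a seminorm, and $\omega_k(f)\le2\|f\|$.

We use Bernstein's inequality in the following form. Let $f$ be fixed, and let $X_1,\dots,X_M$ be independent states whose laws average to $P_k$. The variances of the $f(X_j)$ sum to at most $M\sigma_k(f)^2$. So, with probability at least $1-2e^{-L}$,
\begin{equation}\label{eq:bern}
\Big|\frac1M\sum_{j=1}^Mf(X_j)-P_kf\Big|\le\sigma_k(f)\sqrt{\frac{2L}{M}}+\frac{4L\|f\|}{3M}\le\beta\,\omega_k(f),
\end{equation}
where the last step holds for any $\beta\in(0,1]$ with $M\ge2HL/\beta^2$.

Put $\alpha=q/12$. Then $\eta\le\alpha\le1/48$, $m\ge2HL/\alpha^2$ and $Nn\ge2HL/\eta^2$.

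\paragraph{Convergence Analysis} Condition on the first $t$ iterations, and suppose that $\theta=\theta^t$ has $u:=\cE(\theta)\le H$. Write
\[
y=y^t,\qquad \theta^+=\theta^{t+1},\qquad v=\cE(\theta^+),\qquad e=V_\theta-V^\star,\qquad e^+=V_{\theta^+}-V^\star .
\]
Lemma~\ref{lem:policy} gives $\|V_\theta\|\le2H$, and hence $\|y\|\le1+2H+\eta\le4H$. It then follows from \eqref{eq:local} that $\|\widehat\theta\|\le H(\|y\|+\|V_\theta\|)\le6H^2$. These bounds also justify the message lengths stated in \S\ref{sec:alg}.

Subtracting $F(\widehat\theta)=F(\theta)+\gamma P(V_{\widehat\theta}-V_\theta)$ from \eqref{eq:local} gives
\begin{equation}\label{eq:split}
\widehat\theta-F(\widehat\theta)=\big(y-F(\theta)\big)+\gamma(\widehat P-P)(V_{\widehat\theta}-V_\theta).
\end{equation}
For the first term, apply \eqref{eq:bern} with $\beta=\eta$ to $V_\theta=V^\star+e$, and account for rounding. Except with probability $2de^{-L}$,
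\begin{equation}\label{eq:first}
|y-F(\theta)|\le\eta\,\omega(V^\star)+\eta\,\omega(e)+\eta .
\end{equation}
With exact backups this holds surely. For the second term, apply Lemma~\ref{lem:loo} below. The function $V_{\widehat\theta}-V_\theta$ is within $\eta$ of $e^+-e$. So, except with probability $26dH^2\eta^{-1}e^{-L}$,
\begin{equation}\label{eq:second}
|(\widehat P-P)(V_{\widehat\theta}-V_\theta)|\le\alpha\,\omega(e^+)+\alpha\,\omega(e)+(2+4\alpha)\eta .
\end{equation}
Replacing $\widehat\theta$ by $\theta^+$ changes the left side of \eqref{eq:split} by at most $2\eta$. Combining \eqref{eq:split}--\eqref{eq:second} with $\eta\le\alpha$, we obtain, with probability at least $1-\delta/K$,
\begin{equation}\label{eq:res}
|\theta^+-F(\theta^+)|\le\eta\,\omega(V^\star)+2\alpha\,\omega(e)+\alpha\,\omega(e^+)+6\eta .
\end{equation}

Lemma~\ref{lem:var} below is deterministic and holds for every parameter. It gives
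\[
\phi^\top\omega(V^\star)\preceq(0,4H),\qquad \phi^\top\omega(e)\preceq(\tfrac32,5u),\qquad \phi^\top\omega(e^+)\preceq(\tfrac32,5v).
\]
Also $6\eta\preceq(0,6H\eta)$. Multiplying \eqref{eq:res} by $\phi^\top$ therefore yields
\[
\phi^\top|\theta^+-F(\theta^+)|\preceq\big(\tfrac92\alpha,\ 10\alpha u+5\alpha v+10H\eta\big).
\]
Since $9\alpha/2\le1/2$, the minimality in \eqref{eq:lyap} implies $v\le10\alpha u+5\alpha v+10H\eta$. As $v$ is finite and $1-5\alpha\ge5/6$,
\begin{equation}\label{eq:contract}
v\le12\alpha u+12H\eta=qu+\eps/16 .
\end{equation}

In particular $v\le H$, so the argument can be repeated. Start from $\cE(0)\le H$ and take a union bound over the $K$ iterations. With probability at least $1-\delta$, for all $t\le K$,
\[
\cE(\theta^t)\le q^tH+\frac{\eps}{16(1-q)}\le q^tH+\frac{\eps}{12}.
\]
Since $q^KH\le\eps/8$, we get $\cE(\theta^K)\le\eps/4$. By Lemma~\ref{lem:policy}, $\pi_{\theta^K}$ is $\eps$-optimal.

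It remains to bound the parameter error. In the last iteration, $qu\le\eps/8+\eps/48$ and $v\le\eps/4$. Using $\omega_k(f)\le2\|f\|$ and Lemma~\ref{lem:policy} in \eqref{eq:res},
\[
\|\theta^K-F(\theta^K)\|\le8H\eta+qu/3+v/24\le\eps/4 .
\]
Finally, $\theta^K-\theta^\star=\theta^K-F(\theta^K)+\gamma P(V_{\theta^K}-V^\star)$ has norm at most $\eps/2$. \QED

\subsection{Two Auxiliary Lemmas}
The first lemma bounds the fluctuations of the error under all policies at once. It is the source of the improvement from $H^2$ to $H$.

\begin{Lemma}\label{lem:var}
We have $\phi^\top\omega(V^\star)\preceq(0,4H)$. For every $\theta$, we have $\phi^\top\omega(V_\theta-V^\star)\preceq(\frac32,5\cE(\theta))$.
\end{Lemma}

\textbf{Proof.} We first prove a general claim. Suppose that $\|f\|\le u$ and
\[
\gamma P_{s,a}f-f(s)\le b(s,a)\quad\text{for all }(s,a),\qquad\text{where } b\ge0\text{ and }b\preceq(c,w).
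\]
We claim that $\phi^\top\omega(f)\preceq(c,4u+w)$.

The case $u=0$ is trivial, so let $u>0$. Put $h=u-f\in[0,2u]$ and $Y=4u^2-h^2\in[0,4u^2]$. Let $\nu(s,a)$ be the variance of $f$ under $P_{s,a}$, which is also the variance of $h$. By convexity, $(P_{s,a}h)^2\ge h(s)^2+2h(s)(P_{s,a}h-h(s))$. Moreover, $P_{s,a}f-f(s)\le b(s,a)+u/H$. Hence
\begin{align*}
\nu(s,a)&\le P_{s,a}(h^2)-h(s)^2+2h(s)\big(P_{s,a}f-f(s)\big)\\
&\le Y(s)-\gamma P_{s,a}Y+4u\big(b(s,a)+u/H\big).
\end{align*}
This shows that $\nu/(4u)\preceq(c,2u+w)$. By Jensen's inequality and the law of total variance,
\[
\sum_k\phi_k(s,a)\sigma_k(f)\le\Big(\sum_k\phi_k(s,a)\sigma_k(f)^2\Big)^{1/2}\le\sqrt{\nu(s,a)} .
\]
Since $\sqrt{\nu/H}\le\nu/(4u)+u/H$, we conclude that $\phi^\top\omega(f)\le\nu/(4u)+2u/H\preceq(c,4u+w)$, as claimed.

For $f=V^\star$, we have $\gamma P_{s,a}V^\star\le Q^\star(s,a)\le V^\star(s)$. The claim applies with $u=H$, $b=0$ and $c=w=0$.

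For $f=V_\theta-V^\star$, take $u=\cE(\theta)$, so that $\|f\|\le u$ by Lemma~\ref{lem:policy}. Using $V_\theta(s)\ge\phi(s,a)^\top\theta$,
\[
\gamma P_{s,a}f-f(s)=\phi(s,a)^\top\big(F(\theta)-\theta^\star\big)-V_\theta(s)+V^\star(s)\le\phi(s,a)^\top|\theta-F(\theta)|+g(s,a).
\]
The right side is a nonnegative function $b$ with $b\preceq(\frac32,u)$, and the claim applies again. \QED

The second lemma deals with the dependence of $\widehat\theta$ on the lists.

\begin{Lemma}\label{lem:loo}
Fix $\theta^t=\theta$ and $y^t=y$ with $\|V_\theta\|\le2H$ and $\|y\|\le4H$. Let $\widehat\theta$ solve \eqref{eq:local}, and put $f=V_{\widehat\theta}-V_\theta$. Except with probability $26dH^2\eta^{-1}e^{-L}$ over the lists,
\[
|(\widehat P-P)f|\le\alpha\,\omega(f)+(2+2\alpha)\eta .
\]
\end{Lemma}

\textbf{Proof.} Fix $k$. For $z\in\RR$, let $\theta(z)$ solve the system obtained from \eqref{eq:local} by replacing its $k$-th equation with $\theta(z)_k=z$. The modified map is still a $\gamma$-contraction, so $\theta(z)$ is well defined. It does not depend on the $k$-th list. By uniqueness, $\widehat\theta=\theta(\widehat\theta_k)$. Also,
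\[
\|\theta(z)-\theta(z')\|\le\max\big\{|z-z'|,\ \gamma\|\theta(z)-\theta(z')\|\big\},
\]
so $z\mapsto\theta(z)$ is $1$-Lipschitz.

Condition on the other lists. Apply \eqref{eq:bern} with $\beta=\alpha$ to $f_z=V_{\theta(z)}-V_\theta$, for each of the at most $13H^2/\eta$ multiples $z$ of $\eta$ in $[-6H^2,6H^2]$. Since $|\widehat\theta_k|\le6H^2$, one of these functions has $\|f_z-f\|\le\eta$. If all these inequalities hold, then
\[
|(\widehat P_k-P_k)f|\le\alpha\,\omega_k(f_z)+2\eta\le\alpha\,\omega_k(f)+(2+2\alpha)\eta .
\]
A union bound over $z$ and $k$ finishes the proof. \QED

\section{Proofs of Theorems~\ref{thm:het} and~\ref{thm:time}}
We may assume $\eps\le1$. Both proofs use the following two observations.

\paragraph{Rescaling} For $a>0$ and $c\in\RR$, we have $V_{a\theta+c{\bf 1}}=aV_\theta+c$. Replacing $\rho$ by $a\rho+c{\bf 1}$ therefore replaces $\theta^\star$ by $a\theta^\star+cH{\bf 1}$. So Theorem~\ref{thm:main} applies to reward vectors with any known bound on their norms. With exact backups and $q=1/4$, this bound and the target accuracy affect $K$ and $m$ only through logarithms.

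\paragraph{Shortening the Horizon} We use the discount reduction of \cite{efroni,jin25}. For $R\in[1,H]$, put $\gamma'=1-R/H$. Let $T(\vartheta)$ be the solution $\theta$ of
\begin{equation}\label{eq:prox}
\theta=\big[\rho+(\gamma-\gamma')PV_\vartheta\big]+\gamma'PV_\theta .
\end{equation}
This is a problem of the form \eqref{eq:F} with horizon $H/R$. Clearly $T(\theta^\star)=\theta^\star$. Subtracting two instances of \eqref{eq:prox} shows that $T$ is a contraction with factor $(\gamma-\gamma')/(1-\gamma')=1-1/R$. Consequently, if $\vartheta^0=0$ and $\|\vartheta^{j+1}-T(\vartheta^j)\|\le\tau$ for all $j$, then
\begin{equation}\label{eq:proxrate}
\|\vartheta^j-\theta^\star\|\le e^{-j/R}H+R\tau .
\end{equation}
With $\tau=\eps/(2R)$, accuracy $\eps$ is reached after $J=\lceil R\log(2H/\eps)\rceil$ steps.

\subsection{Heterogeneous Data}
We solve the $J$ problems \eqref{eq:prox} with {\sf DistPVI}, using the \emph{same} lists for all of them. Sample reuse across subproblems is the theme of \cite{jin25}. We justify it by the random rounding device of \cite{saks}.

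Let $M=\lceil2dJ/\delta\rceil$. Draw independent shifts $z_0,\dots,z_{J-1}$ uniformly from $\{0,\tau/M,\dots,(M-1)\tau/M\}$. Define an ideal sequence by $\vartheta^0=0$, with $\vartheta^{j+1}$ obtained by rounding each coordinate of $T(\vartheta^j)$ down to the grid $z_j+\tau\ZZ$. This sequence depends only on the shifts. By \eqref{eq:proxrate}, $\|\vartheta^J-\theta^\star\|\le\eps$ and $\|\vartheta^j\|\le3H$ for all $j$.

The bracket in \eqref{eq:prox} at $\vartheta^j$ is the average of the local vectors $\rho_i+(\gamma-\gamma')P^iV_{\vartheta^j}$, each of norm at most $3R$. Apply Theorem~\ref{thm:main} with exact backups and $q=1/4$. It computes $T(\vartheta^j)$ to accuracy $\tau/(3M)$, with failure probability at most $\delta/(2J)$. It uses $K=\tO(1)$ iterations and $dK$ lists of length $m=\tO(H/R)$. Our protocol draws these lists once, independently of the shifts. In step $j$ it runs {\sf DistPVI} with them, rounds the output down to $z_j+\tau\ZZ$, and uses the result as the next input.

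The ideal sequence is independent of the lists. By a union bound, with probability at least $1-\delta/2$, all $J$ runs \emph{on the ideal inputs} reach the stated accuracy. Next, condition on $z_0,\dots,z_{j-1}$, which determine $T(\vartheta^j)$. The interval of radius $\tau/(3M)$ around a coordinate of $T(\vartheta^j)$ contains at most one multiple of $\tau/M$. It therefore meets $z_j+\tau\ZZ$ with probability at most $1/M$. With probability at least $1-\delta/2$, this happens for no step and no coordinate. When both events hold, each approximate solution rounds to the same point as the exact one. By induction on $j$, the protocol then produces exactly the ideal sequence.

There are $JK=\tO(R)$ iterations in total, each costing $\tO(d)$ bits per edge, including the shifts. In the server model, each agent supplies $\lceil m/N\rceil$ entries of each list, which costs $\tO(d+dH/(NR))$ bits. On a general network, the solver requests each entry from a uniformly random agent. All requests and replies are routed along the tree in $\cO(D)$ rounds, with $\tO(dH/R)$ bits per edge. This proves Theorem~\ref{thm:het}. \QED

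\subsection{Running Time}
Let $R=H^{1/\ell}$. We show by induction on $j=0,\dots,\ell$ that a problem of the form \eqref{eq:F}, with horizon $R^j$ and $Z$ nonzero probabilities, can be solved at cost $\tO(Z+dR^{j+1})$. Here the norm of the rewards, the inverse accuracy and the inverse failure probability may be polynomial in $d,H,1/\eps,1/\delta$.

For $j=0$ the discount factor is zero, and the solution is the reward vector. For $j\ge1$, build alias tables for sampling from the $P_k$ in time $\cO(Z)$. Run {\sf DistPVI} with $N=1$, exact backups and $q=1/4$. By Theorem~\ref{thm:main}, this requires $\tO(1)$ backups, each of cost $\cO(Z)$, and $\tO(1)$ solutions of \eqref{eq:local}.

Each instance of \eqref{eq:local} has horizon $R^j$, reward vector $y^t-\gamma\widehat PV_{\theta^t}$, and only $Z'=\tO(dR^j)$ nonzero probabilities. By \eqref{eq:proxrate}, it reduces to $\tO(R)$ problems \eqref{eq:prox} with kernel $\widehat P$ and horizon $R^{j-1}$. Forming one of them costs $\cO(Z')$. Solving it with fresh randomness costs $\tO(Z'+dR^j)=\tO(dR^j)$, by the induction hypothesis. The total is $\tO(Z+dR^{j+1})$.

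Each level of recursion changes the reward norms, the required accuracy and the allowed failure probability by polynomial factors. As the depth $\ell$ is fixed, they remain polynomially bounded, and a union bound over the calls completes the induction. In the tabular case each backup tabulates $V_\theta$ once, in time $\cO(d)$, which is within the cost already charged to it. Taking $j=\ell$ proves Theorem~\ref{thm:time}. \QED

\end{document}
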